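# Optimal e-values for the mean of a bounded random vector: when two points suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a random variable on an interval, Arnold and Clerico (2026) showed that testing one mean against another under the GROW criterion reduces to a Bernoulli problem. We determine the convex sample spaces in $\mathbb R^d$ on which this remains true. The reduction is exact for all pairs of means if and only if every planar projection of the sample space has non-negative affine curvature, and we then give the optimal e-variable in closed form. It holds up to a constant factor if and only if the ordinary curvature is bounded above and away from zero. No smoothness is assumed in either statement. For $d\ge2$, the exact reduction extends to power utilities precisely when the relative risk aversion is at least $1/2$, while on smooth bodies REGROW never reduces to one dimension.

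Keywords: *e-variable; optimal growth rate; multivariate mean-testing; least favourable distribution; affine curvature.*

## 1 Introduction

An e-variable is a non-negative statistic whose expectation is at most one under every distribution in the null hypothesis. Its quality against a given alternative is usually measured by its expected logarithm. Against a composite alternative, Grünwald et al. (2024) proposed to optimise the worst case of this quantity, either in absolute terms (GROW) or relative to the best e-variable for each alternative (REGROW).

Arnold and Clerico (2026) solved both problems for the mean of a random variable on an interval. They observed that the least favourable alternatives have at most two atoms. For GROW these are the endpoints, so the optimal growth rate is a Bernoulli relative entropy. They explain the number two by Carathéodory's theorem, which on a convex body $K\subset\mathbb R^d$ only gives $d+1$. Yet a two-point candidate exists in every dimension: the line through the two means leaves $K$ at two points, and these carry exactly one distribution from each hypothesis. We ask for which sample spaces this pair is always least favourable.

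**Main contribution.** We give a complete answer in terms of the affine curvature of the planar projections of $K$, together with an explicit optimal e-variable (Theorem 1). The resulting class contains all ellipsoids and their small smooth perturbations, but no polytope and no $\ell_p$ ball with $p\ne2$. We also characterise the bodies on which the Bernoulli rate is correct up to a constant (Theorem 2), and settle the corresponding questions for power utilities and, on smooth bodies, for REGROW (Theorem 3).

The closest earlier results concern the minimal divergence between distributions with prescribed moments, which is dual to GROW; see Ram et al. (2026) for general duality results. Two-point minimisers were known for particular quadrics. Matsumoto (2018) solved the problem for density matrices, which in the $2\times2$ case form a three-dimensional ball. Nishiyama and Sason (2020) solved it for given means and variances, that is, for the region above a parabola. In that setting, Nishiyama (2021) showed that two points suffice for $\alpha$-divergences exactly when $\alpha\in[-1,2]$. From Nishiyama and Sason we borrow the idea of integrating a $\chi^2$ bound along the mixture path. The link between enclosing parabolas and the affine curvature of plane curves is classical (Böhmer, 1905; Leichtweiß, 2002), and we prove the form of it that we need. To our knowledge, the characterisations of sample spaces below are new. Multivariate bets tuned to a given alternative distribution are studied by Arnold et al. (2026).

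**Notation and definitions.** Throughout, $d\ge2$ and $K\subset\mathbb R^d$ is compact and convex with non-empty interior. Its support function is $h(\xi)=\max_{x\in K}\langle\xi,x\rangle$. A *chord* is the intersection of $K$ with a line that meets its interior. A *pair* consists of two distinct interior points $\mu_0,\mu_1$. The null $\mathcal P$ and the alternative $\mathcal Q$ are the sets of Borel probability measures on $K$ with means $\mu_0$ and $\mu_1$, respectively. We write $\mathrm{kl}(\theta,\theta')$ for the relative entropy between Bernoulli distributions.

## 2 Preliminaries

With suprema taken over all e-variables for $\mathcal P$, let $\mathrm{GRO}(Q)=\sup_E\mathbb E_Q[\log E]$ and
$$
\mathrm{GROW}(\mu_1,\mu_0)=\sup_E\inf_{Q\in\mathcal Q}\mathbb E_Q[\log E],\qquad
\mathrm{REGROW}(\mu_1,\mu_0)=\sup_E\inf_{Q\in\mathcal Q}\big(\mathbb E_Q[\log E]-\mathrm{GRO}(Q)\big).
$$
We call $Q\in\mathcal Q$ *least favourable* if $\mathrm{GRO}(Q)=\mathrm{GROW}(\mu_1,\mu_0)$. Every e-variable is dominated by a *coin-betting e-variable*, meaning an affine function that is non-negative on $K$ and equals one at $\mu_0$ (Clerico, 2024; see also Lemma 1). The suprema are attained in this class.

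Let $[a,b]$ be the chord through a pair, labelled so that $\mu_i=(1-\theta_i)a+\theta_ib$ with $0<\theta_0<\theta_1<1$. Let $P_*\in\mathcal P$ and $Q_*\in\mathcal Q$ be the measures supported on $\{a,b\}$. Their likelihood ratio takes the values
$$
e_a=\frac{1-\theta_1}{1-\theta_0}<1<e_b=\frac{\theta_1}{\theta_0}.
$$
Since every e-variable for $\mathcal P$ is one for $P_*$,
$$
\mathrm{GROW}(\mu_1,\mu_0)\le\mathrm{GRO}(Q_*)\le\mathrm{kl}(\theta_1,\theta_0)=:\mathrm{kl}_K(\mu_1,\mu_0).\tag{1}
$$
On an interval, (1) is always an equality. In the plane it can be strict.

**Example 1 (A triangle).** Let $K$ be the simplex of probability vectors on three points, with $\mu_0=p$ and $\mu_1=q$. The e-variable $E(x)=\sum_ix_iq_i/p_i$ satisfies $\log E(x)\ge\sum_ix_i\log(q_i/p_i)$. Comparison with the measures on the vertices gives $\mathrm{GROW}=\mathrm{KL}(q\|p)$. For $p=(\frac13,\frac13,\frac13)$ and $q=(\frac12,\frac13,\frac16)$, we have $\theta_0=\frac12$, $\theta_1=\frac34$ and $\mathrm{GROW}=\frac23\,\mathrm{kl}_K$.

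## 3 (RE)GROW and the shape of the sample space

Our main result involves two geometric notions. We call a chord $[a,b]$ *parabolic* if there are affine functions $\tau,u$ with
$$
\tau(a)=u(a)=0,\qquad\tau(b)=u(b)=1,\qquad\tau^2\le u\ \text{ on }K.\tag{2}
$$
Thus $K$ lies in a parabolic cylinder, or a slab, whose boundary contains $a$ and $b$. The condition is symmetric in the endpoints, because $v=1-2\tau+u$ satisfies $(1-\tau)^2\le v$.

We say that $K$ has *elliptic shadows* if, for all linearly independent $\xi,\eta\in\mathbb R^d$, the function $g(s)=h(\xi+s\eta)$ satisfies
$$
g\in C^2(\mathbb R),\qquad g''>0,\qquad(g'')^{-1/3}\text{ is convex}.\tag{3}
$$
To interpret (3), project $K$ onto a plane, and let $p(\vartheta)$ be the cube root of the curvature of the projection at the point with normal angle $\vartheta$. For $\xi,\eta$ in that plane, (3) says that the 1-homogeneous extension of $p$ is convex, that is, $p+p''\ge0$ in the sense of distributions. The equi-affine curvature of a smooth oval is $p^3(p+p'')$. So (3) expresses that every planar projection has non-negative affine curvature.

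**Theorem 1.** *The following are equivalent.*

*(i) $\mathrm{GROW}(\mu_1,\mu_0)=\mathrm{kl}_K(\mu_1,\mu_0)$ for every pair.*

*(ii) Every pair has a least favourable alternative supported on at most two points.*

*(iii) Every chord of $K$ is parabolic.*

*(iv) $K$ has elliptic shadows.*

*In this case, the unique coin-betting e-variable attaining $\mathrm{GROW}(\mu_1,\mu_0)$ is*
$$
E^{\mathrm{GW}}=e_a+(e_b-e_a)\,\tau+\Big(e_a+e_b-\frac{2e_ae_b}{e_b-e_a}\log\frac{e_b}{e_a}\Big)(u-\tau).\tag{4}
$$

*Proof sketch.* If a distribution has mean $(1-\theta)a+\theta b$, then by (2) the variable $\tau(X)$ has mean $\theta$ and variance at most $\theta(1-\theta)$. So the position on the chord can be estimated at least as well as from a coin. Integrating this bound from $\mu_0$ to $\mu_1$ produces (4). Conversely, equality in (1) traps $K$ on one side of an exponential curve through $a$ and $b$, and this curve becomes a parabola as the means merge. Finally, parabolas are the curves for which $(g'')^{-1/3}$ is affine, which connects (2) with (3). The full proof is in the Supplement. $\square$

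The first two terms of (4) extend the one-dimensional solution. The last term is a side bet with mean zero under both hypotheses. It protects against alternatives that leave the chord.

**Remark 1.** For the Euclidean unit ball, take
$$
\tau(x)=\frac{\langle x-a,b-a\rangle}{|b-a|^2},\qquad u(x)=\frac{2(1-\langle a,x\rangle)}{|b-a|^2}.
$$
Then $\tau^2\le|x-a|^2/|b-a|^2\le u$. The gradient of $u-\tau$ is $-(a+b)/|b-a|^2$. Hence the optimal bet is parallel to $\mu_1-\mu_0$ only on diameters, and otherwise leans towards the centre.

**Remark 2.** The projections of the ball satisfy $p+p''>0$. By compactness, Theorem 1 applies to every body whose support function is sufficiently $C^4$-close to that of a ball on the unit sphere, and to its affine images.

When the Bernoulli rate is not exact, it may still have the right order. We call $K$ *$(r,R)$-pinched* if every boundary point lies on the boundary of a ball of radius $r$ contained in $K$, and on the boundary of a ball of radius $R$ containing $K$.

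**Theorem 2.**

*(a) If $K$ is $(r,R)$-pinched, then $\mathrm{GROW}\ge\frac{r}{2R-r}\,\mathrm{kl}_K$ for every pair.*

*(b) If there is $c>0$ such that $\mathrm{GROW}\ge c\,\mathrm{kl}_K$ for every pair, then $K$ is $(r,R)$-pinched for some $0<r\le R<\infty$.*

In particular, on every polytope, and on every $\ell_p$ ball with $p\neq2$, the Bernoulli rate overstates the achievable growth by an unbounded factor.

All three regimes occur among the plane bodies with support function $1+\varepsilon\cos3\vartheta$, for $0\le\varepsilon\le1/8$. With $\kappa=8\varepsilon$, the radius of curvature is $1-\kappa\cos3\vartheta$. The sign of $p+p''$ is that of $1-5\kappa\cos3\vartheta+4\kappa^2$, whose minimum is $(1-\kappa)(1-4\kappa)$. So the reduction is exact for $\varepsilon\le1/32$. For $1/32<\varepsilon<1/8$ it holds only up to a constant, the body being pinched by Blaschke's rolling theorem. At $\varepsilon=1/8$ even this fails.

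We finally change the criterion. For $\gamma>0$, let $U_\gamma(y)=y^{1-\gamma}/(1-\gamma)$, with $U_1=\log$, and put $\mathrm{GROW}_\gamma=\sup_E\inf_{Q\in\mathcal Q}\mathbb E_Q[U_\gamma(E)]$. As in (1), this is at most the *Bernoulli value*
$$
\max\big\{(1-\theta_1)U_\gamma(y_a)+\theta_1U_\gamma(y_b)\ :\ y_a,y_b\ge0,\ (1-\theta_0)y_a+\theta_0y_b=1\big\},\tag{5}
$$
whose unique maximiser is proportional to $(e_a^{1/\gamma},e_b^{1/\gamma})$.

**Theorem 3.**

*(a) $\mathrm{GROW}_\gamma$ equals the Bernoulli value for every pair if and only if $\gamma\ge1/2$ and $K$ has elliptic shadows.*

*(b) If $K$ has unique supporting hyperplanes at $a$ and $b$, then $\mathrm{REGROW}(\mu_1,\mu_0)$ is strictly smaller than the REGROW value of the same pair on the sample space $[a,b]$.*

## 4 Discussion

The two-point structure of the one-dimensional GROW solution persists in every dimension, and it is governed by the sign of the affine curvature. On the bodies of Theorem 1, the product of $n$ copies of (4) has worst-case growth $n\,\mathrm{kl}_K$ on i.i.d. data. Comparison with $P_*^n$ and $Q_*^n$ shows that this is optimal. REGROW behaves differently, because its benchmark knows the alternative and can profit from an arbitrarily small tilt of the chord.

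Some questions remain open. We have no closed form for the REGROW e-variable, even on the disc. We do not claim that the constant in Theorem 2(a) is best possible when $r<R$. It would also be interesting to know which bodies always admit a least favourable alternative with $k$ atoms, for $3\le k\le d$.

## References

Arnold, S. and Clerico, E. (2026). Optimal e-values for testing the mean of a bounded random variable against a composite alternative. arXiv:2601.11347.

Arnold, S., Masini, P. and Ziegel, J. (2026). Multivariate betting: leveraging the covariance for sequential mean testing. arXiv:2612.14533.

Böhmer, P. (1905). Über elliptisch-konvexe Ovale. *Math. Ann.* 60, 256–262.

Clerico, E. (2024). Optimal e-value testing for properly constrained hypotheses. arXiv:2412.21125.

Grünwald, P. D., de Heide, R. and Koolen, W. M. (2024). Safe testing. *J. R. Statist. Soc. B* 86, 1091–1128.

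Leichtweiß, K. (2002). On the affine convexity of convex curves and hypersurfaces. *Beiträge Algebra Geom.* 43, 135–152.

Matsumoto, K. (2018). A new quantum version of $f$-divergence. arXiv:1311.4722.

Nishiyama, T. (2021). Tight lower bounds for $\alpha$-divergences under moment constraints and relations between different $\alpha$. arXiv:2105.12972.

Nishiyama, T. and Sason, I. (2020). On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. *Entropy* 22, 563.

Ram, A., Larsson, M., Ruf, J. and Ramdas, A. (2026). Strong duality for the GROW criterion. arXiv:2606.24768.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

---

# Supplementary Material

## A Convex envelopes

**Lemma 1.** *Let $\mu$ be an interior point, $c\in\mathbb R$ and $f:K\to[-\infty,\infty)$. Suppose that $\mathbb E_P[f]\ge c$ for every finitely supported $P$ with mean $\mu$. Then there is an affine $\ell\le f$ with $\ell(\mu)=c$.*

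*Proof.* Every point of $K$ is an atom of some such $P$, so $f$ is finite. Let $f^c(x)$ be the infimum of $\mathbb E_P[f]$ over finitely supported $P$ with mean $x$. This function is convex, is at most $f$, and is finite at the interior point $\mu$. It therefore has a supporting affine function at $\mu$ (Rockafellar, 1970, Theorems 7.2 and 23.4). Subtract the constant $f^c(\mu)-c\ge0$ from it. $\square$

Taking $f=-E$ shows that every e-variable is dominated by a coin-betting one. Affine functions that are non-negative on $K$, and at most a given constant at a given interior point, form a compact set. Our objectives are upper semicontinuous on the coin-betting class by Fatou's lemma, so they attain their suprema there.

**Lemma 2.** *Suppose that $K$ has unique supporting hyperplanes at $a$ and $b$. Let $f:K\to[-\infty,\infty)$ agree with a smooth function near $a$ and near $b$, and suppose that $Q_*$ minimises $\mathbb E_Q[f]$ over $\mathcal Q$. Then $\nabla f(a)-\nabla f(b)$ is determined by $K$ and the restriction of $f$ to $[a,b]$.*

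*Proof.* Lemma 1 gives an affine $\ell\le f$ with $\ell(\mu_1)=\mathbb E_{Q_*}[f]$, so $\ell=f$ at $a$ and $b$. Both points minimise $f-\ell$ over $K$. With $n_a,n_b$ the inner unit normals, it follows that
$$
\nabla f(a)-\nabla\ell=c_an_a,\qquad\nabla f(b)-\nabla\ell=c_bn_b
$$
for some scalars $c_a,c_b$. Neither normal is orthogonal to $b-a$, and $\langle\nabla\ell,b-a\rangle=f(b)-f(a)$. Taking inner products with $b-a$ thus determines $c_a$ and $c_b$ from the restriction of $f$. Now subtract the two equations. $\square$

## B From variance bounds to e-variables

Fix $\gamma\ge1/2$ and put $\alpha=1/\gamma$. Let $\nu$ be one half of the $\mathrm{Beta}(2-\alpha,1+\alpha)$ distribution, with $\nu=\frac12\delta_0$ if $\alpha=2$. For $\gamma=1$ this is $\mathrm d\nu=(1-t)\,\mathrm dt$. For $z>0$, define
$$
\varphi(z)=\int_{[0,1]}\frac{(z-1)^2}{1-t+tz}\,\mathrm d\nu(t).
$$
Then $\varphi(1)=\varphi'(1)=0$. The substitution $y=t/(1-t)$ gives $\varphi''(z)=\int2(1-t+tz)^{-3}\,\mathrm d\nu=z^{\alpha-2}$. Consequently $\varphi(0+)=1/\alpha$, and
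$$
z\varphi'(z)-\varphi(z)=\frac{z^\alpha-1}{\alpha},\qquad\alpha\varphi'(z)=U_\gamma(z^\alpha)-U_\gamma(1).\tag{6}
$$

**Lemma 3.** *For $t\in[0,1]$, let $S_t,W_t$ be affine functions with $S_t^2\le W_t$ on $K$, whose coefficients are bounded and measurable in $t$. Put*
$$
\ell_1=\int(2S_t-tW_t)\,\mathrm d\nu,\qquad\ell_0=\int\big(2S_t+(1-t)W_t\big)\,\mathrm d\nu,\qquad F=1+\alpha\ell_0.
$$
*Then $F\ge0$ and*
$$
U_\gamma(F)\ge U_\gamma(1)+\alpha\ell_1\quad\text{on }K.\tag{7}
$$
*Suppose that $x\in K$ and $z>0$ satisfy $S_t(x)=(z-1)/(1-t+tz)$ and $W_t(x)=S_t(x)^2$ for all $t$. Then $F(x)=z^\alpha$, and (7) is an equality at $x$.*

*Proof.* Completing the square shows that, on $K$,
$$
\frac{(z-1)^2}{1-t+tz}\ge2(z-1)S_t-(1-t+tz)W_t.
$$
Integrating gives $\varphi(z)\ge z\ell_1-\ell_0$ for all $z>0$. Letting $z\to0$ yields $F\ge0$.

Fix $x$ and $\varepsilon>0$, and choose $z$ with $z^\alpha=F(x)+\varepsilon$. By (6), $\ell_0(x)\le z\varphi'(z)-\varphi(z)$, so $\ell_1(x)\le\varphi'(z)$. The second identity in (6) gives (7) as $\varepsilon\to0$.

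Under the last assumption, $\varphi(z)=z\ell_1(x)-\ell_0(x)$. The line $y\mapsto y\ell_1(x)-\ell_0(x)$ is then tangent to $\varphi$ at $z$, and both claims follow from (6). $\square$

**Proposition 1.**

*(a) If $\gamma\ge1/2$ and $[a,b]$ is parabolic, then $\mathrm{GROW}_\gamma$ equals the Bernoulli value for every pair on $[a,b]$. For $\gamma=1$ it is attained by (4).*

*(b) Let $\gamma>0$. If $\mathrm{GROW}_\gamma$ equals the Bernoulli value for every pair on $[a,b]$, then $[a,b]$ is parabolic.*

*Proof of (a).* Let $\theta_t=(1-t)\theta_0+t\theta_1$ and
$$
k_t=\frac{\theta_1-\theta_0}{\theta_t(1-\theta_t)}=\frac{e_b-e_a}{(1-t+te_a)(1-t+te_b)}.
$$
Take $S_t=k_t(\tau-\theta_t)$ and $W_t=k_t^2(u-2\theta_t\tau+\theta_t^2)$, so that $W_t-S_t^2=k_t^2(u-\tau^2)\ge0$. The equality conditions of Lemma 3 hold at $(x,z)=(a,e_a)$ and at $(b,e_b)$.

Hence $U_\gamma(F)$ dominates an affine function that it touches at $a$ and $b$, and so $Q_*$ minimises its expectation over $\mathcal Q$. The same is true of $U_\gamma(E)$ for the e-variable $E=F/F(\mu_0)$. The values of $E$ at $a$ and $b$ are proportional to $(e_a^\alpha,e_b^\alpha)$, so $E$ attains (5).

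For $\gamma=1$ we have $F(a)=e_a$, $F(b)=e_b$ and $F(\mu_0)=1$. Moreover, $F$ is a linear combination of $1$, $\tau$ and $u-\tau$, with last coefficient
$$
\int_0^1(1-t)^2k_t^2\,\mathrm dt=\int_0^\infty\Big(\frac{e_b}{1+e_by}-\frac{e_a}{1+e_ay}\Big)^2\mathrm dy=e_a+e_b-\frac{2e_ae_b}{e_b-e_a}\log\frac{e_b}{e_a}.
$$
This is (4).

*Proof of (b).* Write $U=U_\gamma$, and let $\mu_0$ be the midpoint of the chord. For $\varepsilon\in(0,1)$, choose $\mu_1$ so that the maximiser in (5) is $(1-\varepsilon,1+\varepsilon)$. An optimal coin-betting e-variable $E_\varepsilon$ must take these values at $a$ and $b$. By Lemma 1 there is an affine $\ell_\varepsilon$ with
$$
\ell_\varepsilon\le U(E_\varepsilon)\text{ on }K,\quad\text{with equality at }a\text{ and }b.\tag{8}
$$
Let $T$ be the tangent line to $U$ at $1-\varepsilon$, and define
$$
\tau_\varepsilon=\frac{E_\varepsilon-1+\varepsilon}{2\varepsilon},\qquad
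u_\varepsilon=\frac{T(E_\varepsilon)-\ell_\varepsilon}{(T-U)(1+\varepsilon)},\qquad
\psi_\varepsilon(z)=\frac{(T-U)(1-\varepsilon+2\varepsilon z)}{(T-U)(1+\varepsilon)}.
$$
The affine functions $\tau_\varepsilon,u_\varepsilon$ equal $0$ at $a$ and $1$ at $b$. By (8), $u_\varepsilon\ge\psi_\varepsilon(\tau_\varepsilon)\ge0$ on $K$. Since $u_\varepsilon(\mu_0)=1/2$, the $u_\varepsilon$ are uniformly bounded on $K$.

As $\varepsilon\to0$, the convex functions $\psi_\varepsilon$ converge to $z^2$ locally uniformly. So the $\tau_\varepsilon$ are also uniformly bounded on $K$ for small $\varepsilon$. Any limit point of $(\tau_\varepsilon,u_\varepsilon)$ satisfies (2). $\square$

## C Proof of Theorem 2

*Proof of (a).* Put $w=\mu_1-\mu_0$ and $\mu_t=\mu_0+tw$. Choose, measurably in $t$, a boundary point nearest to $\mu_t$, at distance $\delta_t$. Let $o_t$ be the centre of the outer ball at that point. The function
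$$
V_t(x)=|x-\mu_t|^2+R^2-|x-o_t|^2
$$
is affine and dominates $|x-\mu_t|^2$ on $K$. Its value at $\mu_t$ is $m_t=\delta_t(2R-\delta_t)$.

Apply Lemma 3 with $\gamma=1$, $S_t(x)=\langle w,x-\mu_t\rangle/m_t$ and $W_t=|w|^2V_t/m_t^2$. Then $F\ge e^{\ell_1}>0$ and $\log F(\mu_0)\le\ell_0(\mu_0)$. The e-variable $F/F(\mu_0)$ therefore shows that
$$
\mathrm{GROW}\ge\ell_1(\mu_1)-\ell_0(\mu_0)=\int_0^1(1-t)\frac{|w|^2}{m_t}\,\mathrm dt.
$$
On the other hand, Taylor's formula gives
$$
\mathrm{kl}_K=\int_0^1(1-t)\frac{(\theta_1-\theta_0)^2}{\theta_t(1-\theta_t)}\,\mathrm dt=\int_0^1(1-t)\frac{|w|^2}{\Pi_t}\,\mathrm dt,\qquad\Pi_t=|\mu_t-a|\,|\mu_t-b|.
$$
If $\delta_t\le r$, the intersecting chords theorem in the inner ball gives $\Pi_t\ge\delta_t(2r-\delta_t)$. If $\delta_t\ge r$, we use $\Pi_t\ge\delta_t^2$. In both cases $\Pi_t/m_t\ge r/(2R-r)$. $\square$

*Proof of (b).* For an interior point $\mu$ and $w\ne0$, let
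$$
\rho_\pm=\max\{t:\mu\pm tw\in K\},\qquad N_\mu(w)=(\rho_+\rho_-)^{-1/2},
$$
and set $N_\mu(0)=0$. Then $N_\mu$ is absolutely homogeneous, and $\mathrm{kl}_K(\mu+\varepsilon w,\mu)\sim\frac12\varepsilon^2N_\mu(w)^2$ as $\varepsilon\to0$.

The function $\mathrm{GROW}(\cdot,\mu)$ is convex, being a supremum of convex envelopes. For non-zero $w_1,w_2$ with $w_1+w_2\ne0$, and positive weights $\lambda_1+\lambda_2=1$, the assumption and (1) give
$$
c\,\mathrm{kl}_K\big(\mu+\varepsilon(w_1+w_2),\mu\big)\le\sum_{j=1}^2\lambda_j\,\mathrm{kl}_K(\mu+\varepsilon w_j/\lambda_j,\mu).
$$
Taking $\lambda_j\propto N_\mu(w_j)$ and letting $\varepsilon\to0$, we obtain
$$
\sqrt c\,N_\mu(w_1+w_2)\le N_\mu(w_1)+N_\mu(w_2).\tag{9}
$$
Since $c\le1$, this also holds when one of the vectors vanishes.

Let $D$ be the diameter of $K$, let $\delta(\mu)$ be the distance from $\mu$ to the boundary, and fix a ball of radius $r_0$ in $K$. For $x\in K\setminus\{\mu\}$, the vector $x-\mu$ has $\rho_+\ge1$ and $\rho_-\ge\delta(\mu)/D$. Every vector of length $2r_0$ can be written as $(x-\mu)-(x'-\mu)$ with $x,x'\in K$. Hence (9) implies
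$$
N_\mu(w)\le\frac{C|w|}{\sqrt{\delta(\mu)}},\qquad C=\frac{\sqrt{D/c}}{r_0}.\tag{10}
$$

Now let $a$ be a boundary point with a unique inner unit normal $n$. For $\langle n,w\rangle>0$, put
$$
L(w)=\max\{t:a+tw\in K\},\qquad k(w)=\langle n,w\rangle/L(w).
$$
As $\varepsilon\to0$, the sets $(K-a)/\varepsilon$ exhaust the open half-space $\{\langle n,\cdot\rangle>0\}$. So at $\mu=a+\varepsilon n$ we have $\delta(\mu)\sim\varepsilon$, $\rho_-\sim\varepsilon/\langle n,w\rangle$ and $\rho_+\to L(w)$. It follows that $\varepsilon N_\mu(w)^2\to k(w)$.

Let $w$ be a unit vector with $\langle n,w\rangle>0$. By (10), $k(w)\le C^2$. For $\beta>0$ we have $|w+\beta n|\ge1$, so $k(w+\beta n)\ge\beta/D$. Then (9) yields
$$
\sqrt{k(w)}\ge\sqrt{c\,k(w+\beta n)}-\beta\sqrt{k(n)}\ge\sqrt{c\beta/D}-C\beta.
$$
Optimising over $\beta$ gives $k(w)\ge k_0:=(c/(4CD))^2$.

The ball of radius $\varrho$ centred at $a+\varrho n$ meets the ray from $a$ in direction $w$ in a segment of length $2\varrho\langle n,w\rangle$. So the bounds $k_0\le k\le C^2$ provide an inner ball of radius $r=1/(2C^2)$ and an outer ball of radius $R=1/(2k_0)$ at $a$. Points with a unique normal are dense in the boundary, and taking limits gives such balls at every boundary point. $\square$

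## D Proof of Theorem 1

Proposition 1 shows that (i) and (iii) are equivalent, and that (4) is then optimal. By (1), (i) implies (ii).

*(ii) implies (i).* Let $Q$ be least favourable and supported on at most two points, and let $E$ be an optimal coin-betting e-variable. Then $\mathbb E_Q[\log E]=\mathrm{GRO}(Q)$. Since $\mathrm{GROW}\ge0$, Lemma 1 shows that $E>0$ on $K$. The slope of $E$ can thus be varied in every direction, and optimality gives $\mathbb E_Q[(X-\mu_0)/E]=0$. As $E-1$ is linear in $X-\mu_0$, we also get $\mathbb E_Q[1/E]=1$.

Hence $\mathrm dP=\mathrm dQ/E$ defines a member of $\mathcal P$ with the same support as $Q$, and this support lies on the chord. Replace each point of the chord by the measure on $\{a,b\}$ with that mean. This kernel maps $(P,Q)$ to $(P_*,Q_*)$, so data processing gives $\mathrm{GROW}=\mathrm{KL}(Q\|P)\ge\mathrm{kl}_K$.

*(iv) implies (iii).* Given a chord, supporting hyperplanes at its endpoints provide affine functions $u,v\ge0$ on $K$ with $u(a)=v(b)=0$ and $u(b)=v(a)=1$. Put $\tau=(1+u-v)/2$. If $\nabla u$ and $\nabla v$ are parallel, then $v=1-u$, so $\tau=u\in[0,1]$ and (2) holds.

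Otherwise, take $\xi=-\nabla u$ and $\eta=\nabla u-\nabla v$ in (3), and define
$$
\phi(z)=\min_K\big((1-z)u+zv\big)-z(1-z)=\min_K\big(u-2z\tau+z^2\big).
$$
It suffices to prove that $\phi\ge0$ on $\mathbb R$, since we may then take $z=\tau(x)$.

The first minimum is an affine function of $z$ minus $g(z)$, so $\phi''=2-g''$. It is attained at $a$ for $z=0$ and at $b$ for $z=1$. Hence $\phi$ and $\phi'$ vanish at $0$ and $1$, and $\phi''$ is orthogonal on $[0,1]$ to all affine functions. By (3), the set $I=\{\phi''<0\}$ is an open interval, possibly empty.

If $I$ misses $(0,1)$, then $\phi''=0$ on $[0,1]$. The convex function $(g'')^{-1/3}$ is constant there, and so attains its minimum there. Thus $I$ is empty, $\phi$ is convex, and $\phi\ge0$.

If $I$ meets $(0,1)$, write $I\cap(0,1)=(z_1,z_2)$. Were $z_1=0$, we would have $\int_0^1(z-z_2)\phi''(z)\,\mathrm dz>0$. So $z_1>0$, and likewise $z_2<1$. Now $\phi$ is convex on $(-\infty,z_1]$ and on $[z_2,\infty)$, with a double zero in each, and is therefore non-negative on both. It is concave on $[z_1,z_2]$, and so is non-negative there too.

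*(iii) implies (iv).* Since (iii) implies (i), Theorem 2(b) shows that $K$ is $(r,R)$-pinched. In particular, $K$ is strictly convex and has a unique supporting hyperplane at each boundary point.

Fix independent $\xi,\eta$, put $\zeta_s=\xi+s\eta$, and let $x_s$ maximise $\langle\zeta_s,\cdot\rangle$ over $K$. Then $g$ is $C^1$ with $g'(s)=\langle\eta,x_s\rangle$. Comparison with the two balls at $x_s$ gives
$$
r\le\frac{g(t)-g(s)-(t-s)g'(s)}{|\zeta_t|\,\big(1-\cos\angle(\zeta_s,\zeta_t)\big)}\le R\qquad(s\ne t).
$$
The numerator is thus locally of exact order $(t-s)^2$. Adding to it the same expression with $s$ and $t$ exchanged, we see that $g'$ is locally bi-Lipschitz.

For $s<t$, take $\tau,u$ from (2) for the chord $[x_s,x_t]$, and let $v=1-2\tau+u\ge0$. By uniqueness of the supporting hyperplanes,
$$
u(x)=\frac{g(s)-\langle\zeta_s,x\rangle}{A},\qquad v(x)=\frac{g(t)-\langle\zeta_t,x\rangle}{B},
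$$
where $A=g(s)-g(t)+(t-s)g'(t)$ and $B=g(t)-g(s)-(t-s)g'(s)$ are positive. Write $z=(1-\lambda)s+\lambda t$ and $m=(1-\lambda)A+\lambda B$. For $z$ in a neighbourhood of $[s,t]$ we have $m>0$, and then on $K$
$$
(1-\lambda)Au+\lambda Bv\ge m\tau^2+\lambda B(1-2\tau)\ge\frac{\lambda(1-\lambda)AB}{m}.
$$
This says that
$$
g(z)\le G(z):=(1-\lambda)g(s)+\lambda g(t)-\frac{\lambda(1-\lambda)AB}{m}.\tag{11}
$$
Direct differentiation shows that $G$ and $G'$ agree with $g$ and $g'$ at $s$ and $t$. It also shows that $G''=L_{s,t}^{-3}$, for the affine function
$$
L_{s,t}(z)=\Big(\frac{(t-s)^2}{2A^2B^2}\Big)^{1/3}\big((1-\lambda)A+\lambda B\big).
$$
Set $L_{t,s}=L_{s,t}$, and define
$$
\pi(s)=\sup_{t\ne s}L_{s,t}(s)\in(0,\infty].
$$
Each map $s\mapsto L_{s,t}(s)$ is continuous for $s\ne t$, so $\pi$ is lower semicontinuous.

Suppose that $g''(s)$ exists, in which case it is positive. By (11), $g''(s)\le L_{s,t}(s)^{-3}$ for all $t\neq s$. As $t\to s$, both $A$ and $B$ are asymptotic to $\frac12g''(s)(t-s)^2$, so $L_{s,t}(s)\to g''(s)^{-1/3}$. Hence $g''=\pi^{-3}$ almost everywhere.

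We claim that $\pi$ is convex. If not, there are $s<z<t$ and an affine $\Lambda$ with $\pi\le\Lambda$ at $s$ and $t$, and $\pi(z)>\Lambda(z)$. The set $\{\pi>\Lambda\}$ is open. Passing to its component containing $z$, we may assume that $\pi>\Lambda$ throughout $(s,t)$. At both endpoints $L_{s,t}\le\pi\le\Lambda$, so $0<L_{s,t}<\pi$ on $(s,t)$. Therefore
$$
g'(t)-g'(s)=\int_s^t\pi^{-3}<\int_s^tL_{s,t}^{-3}=G'(t)-G'(s),
$$
a contradiction. Being convex and finite almost everywhere, $\pi$ is finite and continuous. Since $g'$ is locally Lipschitz, we conclude that $g\in C^2$ and $(g'')^{-1/3}=\pi$.

*Uniqueness.* Under (i), the supporting hyperplanes of $K$ are unique, as noted above. Any optimal coin-betting $E$ takes the values $e_a,e_b$ at $a,b$, and $Q_*$ minimises $\mathbb E_Q[\log E]$. Lemma 2 with $f=\log E$ determines $(1/e_a-1/e_b)\nabla E$, and hence $E$. $\square$

## E Proof of Theorem 3

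*Proof of (a).* For $\gamma\ge1/2$, combine Proposition 1 with Theorem 1.

Let $\gamma<1/2$, and suppose that the Bernoulli value is attained for every pair. Choose a boundary point $a$ lying on a ball contained in $K$, and let $n$ be the inner normal there. Choose a chord $[a,b]$ so nearly tangent to this ball that $b$ does not maximise $\langle n,\cdot\rangle$ over $K$.

Now let $\varepsilon\to1$ in (8). The $E_\varepsilon$ lie in a compact set. So do the $\ell_\varepsilon$, since they are uniformly bounded above on $K$ and non-negative at the midpoint. Limit points $u$ of $E_\varepsilon/2$ and $\ell$ of $\ell_\varepsilon/U_\gamma(2)$, along a common subsequence, satisfy
$$
u\ge0,\qquad\ell\le u^{1-\gamma}\ \text{ on }K,\qquad u(a)=\ell(a)=0,\qquad u(b)=\ell(b)=1.
$$
Thus $u$ is a positive multiple of $\langle n,x-a\rangle$, and $u=O(|x-a|^2)$ on the surface of the ball. As $2(1-\gamma)>1$, we get $\ell(x)\le o(|x-a|)$ there. This forces $\nabla\ell$ to be parallel to $n$, so $\ell=u$. But $u\le u^{1-\gamma}$ implies $u\le1=u(b)$ on $K$, contrary to the choice of $b$. $\square$

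*Proof of (b).* We use the following part of Theorem 1(a) of Arnold and Clerico (2026) and its proof. On an interval, the coin-betting e-variable attaining REGROW is unique, it is positive at both endpoints, and its worst case is attained at $Q_*$. Denote the REGROW value on $[a,b]$ by $\rho^*$.

Let $u,v\ge0$ be the affine functions on $K$ with $u(a)=v(b)=0$ and $u(b)=v(a)=1$. Every non-negative affine function on the chord extends to one on $K$, as a combination of $u$ and $v$. So for $Q$ supported on the chord, $\mathrm{GRO}(Q)$ is the same on both sample spaces. It follows that $\mathrm{REGROW}(\mu_1,\mu_0)\le\rho^*$.

Suppose that equality holds, and let $E$ be an optimal coin-betting e-variable. Its restriction to the chord is then the one-dimensional optimum. For any sufficiently small affine function $\sigma$ vanishing on the chord,
$$
E'_\sigma=e_a+(e_b-e_a)u+\sigma
$$
is a strictly positive e-variable attaining $\mathrm{GRO}(Q_*)$. For every $Q\in\mathcal Q$, we thus have
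$$
\mathbb E_Q[\log(E/E'_\sigma)]\ge\mathbb E_Q[\log E]-\mathrm{GRO}(Q)\ge\rho^*=\mathbb E_{Q_*}[\log(E/E'_\sigma)].
$$
The restriction of $\log(E/E'_\sigma)$ to the chord does not depend on $\sigma$. By Lemma 2, neither does
$$
\Big(\frac1{E(a)}-\frac1{E(b)}\Big)\nabla E-\Big(\frac1{e_a}-\frac1{e_b}\Big)\nabla E'_\sigma.
$$
This is impossible, since $e_a\ne e_b$ and, as $d\ge2$, we may take $\nabla\sigma\ne0$. $\square$
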